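# A short convergence proof for an extragradient projection method for quasi-equilibrium problems, and a correction of its nearest-point theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Wang and Xu proposed an extragradient projection method for quasi-equilibrium problems in $\mathbb R^n$. They assume a continuous bifunction, convex in its second variable, a continuous constraint map with $x\in K(x)$, and a pseudomonotonicity condition relative to a nonempty set of special solutions. Under exactly their assumptions, we give a short proof that the iterates are bounded and that every accumulation point is a solution. The proof uses no subgradients and no case distinction on the stepsizes. Their further assertion, that the iterates converge to the solution nearest to the initial point, is false as stated: the limit can be another solution, even for a monotone bifunction, and in a second example there is no limit. We prove that assertion under the additional hypothesis that a nearest solution is never cut off by the method.

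**MSC:** 90C33; 65K15

**Keywords:** Quasi-equilibrium problems; Extragradient projection method; Armijo line search; Counterexample

## 1 Introduction

Equilibrium problems give a common language for optimization, variational inequalities and non-cooperative games. When the feasible set moves with the unknown, as in generalized Nash games, one obtains a quasi-equilibrium problem. Let $X\subset\mathbb R^n$ be nonempty, closed and convex, let $f:X\times X\to\mathbb R$, and let $K$ assign a subset $K(x)\subset X$ to each $x\in X$. The problem asks for $x^*\in K(x^*)$ with

$$f(x^*,y)\ge 0,\qquad \forall y\in K(x^*). \tag{1.1}$$

Its solution set is written $K^*$. The choice $f(x,y)=\langle F(x),y-x\rangle$ gives a quasi-variational inequality.

Extragradient methods with a line search were developed for a fixed feasible set in [2], and for (1.1) in [3, 4]. Chen, Wang and Xu [1] combined such a line search with a step that projects the initial point $x^0$. Steps of this kind go back to Haugazeau [5]; see also [6]. Under Assumption 2.1 below, two conclusions are stated in [1] for an infinite sequence $\{x^k\}$ of iterates:

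* **(A)** every accumulation point belongs to $K^*$ [1, Theorem 3.1];
* **(B)** the whole sequence converges to the point of $K^*$ nearest to $x^0$ [1, Theorem 3.2].

The argument for (A) in [1] imports a bound on subgradients from [3] and uses it to estimate the distance from $x^k$ to the current cut. It then treats separately stepsizes that stay away from zero and stepsizes that tend to zero. Burachik and Díaz Millán [7] and Deng, Hu and Fang [8] study closely related methods, with a fixed feasible set and with all previous cuts retained. They too bound the normals of the cuts and distinguish these two cases.

We prove (A) in full without these steps, using two observations.

1. Near a pair of distinct limit points of the iterates and the trial points, one fixed stepsize passes the line search test. This also shows that the line search terminates.
2. The cut excludes $x^k$ and contains $x^{k+1}$. Since these points have the same limit along a subsequence, continuity of $f$ shows that the margin of exclusion tends to zero. No distance to the cut is needed.

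**Statement (B) cannot be proved at its printed strength, because it is false.** It rests on the inclusion of $K^*$ in every cut, asserted in [1, Lemma 3.1], and this inclusion does not follow from Assumption 2.1. We give two counterexamples. We also prove (B) whenever the inclusion holds, and more generally whenever one nearest solution lies in every cut.

Several ingredients are known, and are proved again here to keep the paper self-contained. Lemma 3.1 is the usual inequality for the subproblem [1, 3, 8]. Lemma 3.3 and the deduction of Theorem 3.2 are the standard argument for Haugazeau-type steps [5–8]. Locally uniform acceptance of an Armijo step is a classical idea in optimization; see Polak [9]. Yen and Muu [10] also pass to the limit in the margin $f(z^k,x^k)$ by joint continuity, for a different method and with the help of normal subgradients. Our contribution is the short route to (A) and the correction of (B). The comparison of proofs above refers to [1, 7, 8, 10]; we have not examined the full texts of [3, 4].

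Section 2 fixes the assumptions, Section 3 contains the method and the proofs, and Section 4 gives the counterexamples.

## 2 Preliminaries

Write $P_C$ for the orthogonal projection onto a nonempty closed convex set $C$. We use its standard property

$$\langle u-P_C(a),\,a-P_C(a)\rangle\le 0,\qquad \forall u\in C. \tag{2.1}$$

We also use the fact that a continuous strongly convex function on $C$ has exactly one minimizer.

**Definition 2.1** The map $K$ is *lower semicontinuous* if, whenever $x^k\to x$ in $X$ and $y\in K(x)$, there are $v^k\in K(x^k)$ with $v^k\to y$. It is *continuous* if, in addition, its graph is closed.

The hypotheses of [1] are as follows.

**Assumption 2.1**

* (i) $f$ is continuous on $X\times X$, and for each $x\in X$ the function $f(x,\cdot)$ is convex and $f(x,x)=0$.
* (ii) $K$ is continuous, and its values are nonempty closed convex subsets of $X$.
* (iii) $x\in K(x)$ for every $x\in X$.
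* (iv) With $S=\bigcap_{x\in X}K(x)$ and $T=\bigcup_{x\in X}K(x)$, the set $S^*=\{s\in S\mid f(s,y)\ge0\ \ \forall y\in T\}$ is nonempty.
* (v) For $s\in S^*$ and $y\in X$, the inequality $f(s,y)\ge0$ implies $f(y,s)\le0$.

By (iii), $T=X$. Hence (iv) and (v) give

$$\emptyset\ne S^*\subset M:=\{u\in X\mid f(y,u)\le 0\ \ \forall y\in X\}. \tag{2.2}$$

The set $K^*$ contains $S^*$, and it is closed by (i), (iii) and lower semicontinuity. So it has at least one point nearest to any given point.

## 3 Algorithm and convergence

Assumption 2.1 is in force throughout this section. The method of [1] is the following. We define the cut $H_k^1$ as a subset of $X$, where $f$ is defined; this does not change the iterates.

**Algorithm 3.1**

*Step 0.* Fix $c,\gamma\in(0,1)$ and $x^0\in X$, and put $k=0$.

*Step 1.* Let $y^k$ minimize $f(x^k,y)+\frac12\|y-x^k\|^2$ over $y\in K(x^k)$. Stop if $y^k=x^k$. Otherwise let $\eta_k$ be the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ with $\Delta(t,x^k,y^k)\ge0$, where

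$$\Delta(t,x,y)=f\big((1-t)x+ty,\,x\big)-f\big((1-t)x+ty,\,y\big)-c\|x-y\|^2,$$

and put $z^k=(1-\eta_k)x^k+\eta_ky^k$.

*Step 2.* Put $x^{k+1}=P_{H_k^1\cap H_k^2}(x^0)$, where

$$H_k^1=\{u\in X\mid f(z^k,u)\le0\},\qquad H_k^2=\{u\in\mathbb R^n\mid\langle u-x^k,x^0-x^k\rangle\le0\}.$$

Increase $k$ by one and return to Step 1.

We need one short lemma for each of the three operations in the method.

**Lemma 3.1** *For every $y\in K(x^k)$,*

$$f(x^k,y)\ge f(x^k,y^k)+\langle x^k-y^k,\,y-y^k\rangle. \tag{3.1}$$

*In particular, $x^k\in K^*$ if $y^k=x^k$, and in all cases*

$$f(x^k,y^k)\le-\|x^k-y^k\|^2. \tag{3.2}$$

*Proof* Compare the objective in Step 1 at $y^k$ and at $y^k+t(y-y^k)$, where $0<t\le1$. Using convexity and dividing by $t$ gives

$$0\le f(x^k,y)-f(x^k,y^k)+\langle y^k-x^k,\,y-y^k\rangle+\tfrac t2\|y-y^k\|^2.$$

Let $t\to0$ to get (3.1), and take $y=x^k$ to get (3.2). □

**Lemma 3.2** *Let $x\ne y$ be points of $X$ with $f(x,y)\le-\|x-y\|^2$. Then there is an integer $m\ge0$ such that $\Delta(\gamma^m,\cdot,\cdot)>0$ on a neighbourhood of $(x,y)$ in $X\times X$.*

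*Proof* The function $\Delta$ is continuous, and $\Delta(0,x,y)\ge(1-c)\|x-y\|^2>0$. □

By (3.2) and Lemma 3.2, the line search terminates. Convexity gives $0=f(z^k,z^k)\le(1-\eta_k)f(z^k,x^k)+\eta_kf(z^k,y^k)$, so

$$f(z^k,x^k)\ge\eta_k\big[f(z^k,x^k)-f(z^k,y^k)\big]\ge c\eta_k\|x^k-y^k\|^2. \tag{3.3}$$

**Lemma 3.3** *Step 2 is always well defined. If $u$ lies in every $H_j^1$, then for every $k$,*

$$\|u-x^k\|^2+\|x^k-x^0\|^2\le\|u-x^0\|^2. \tag{3.4}$$

*If the sequence $\{x^k\}$ is infinite, it is bounded and $x^{k+1}-x^k\to0$.*

*Proof* We have $H_0^2=\mathbb R^n$. If $u\in H_k^1\cap H_k^2$, this closed convex set is nonempty, so $x^{k+1}$ exists, and (2.1) says that $u\in H_{k+1}^2$. By induction, a point lying in every $H_j^1$ lies in every $H_k^2$. Any point of $M$ will do, so Step 2 is well defined by (2.2).

Expanding the square shows that (3.4) is equivalent to $u\in H_k^2$. Taking $u\in M$ gives boundedness. Taking $u=x^{k+1}\in H_k^2$ and summing over $k$ gives $\sum_k\|x^{k+1}-x^k\|^2\le\sup_k\|x^k-x^0\|^2<\infty$. □

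We can now prove (A).

**Theorem 3.1** *Under Assumption 2.1, either Algorithm 3.1 stops at a solution of (1.1), or it generates a bounded infinite sequence all of whose accumulation points solve (1.1).*

*Proof* By the lemmas, only the claim about accumulation points remains.

First, $\{y^k\}$ is bounded. Indeed, if $r_k=\|y^k-x^k\|>1$, put $w^k=x^k+(y^k-x^k)/r_k\in X$. Then (3.2) and convexity give

$$r_k\le-f(x^k,y^k)/r_k\le-f(x^k,w^k).$$

The right side is bounded, because $f$ is continuous, $\{x^k\}$ is bounded and $\|w^k-x^k\|=1$.

Let $\bar x$ be an accumulation point. Choose a subsequence along which $(x^k,y^k,z^k)\to(\bar x,\bar y,\bar z)$. All limits below are taken along it. By Lemma 3.3, $x^{k+1}\to\bar x$ as well. Since $x^{k+1}\in H_k^1$, we obtain

$$f(\bar z,\bar x)=\lim f(z^k,x^{k+1})\le0. \tag{3.5}$$

Suppose that $\bar y\ne\bar x$. Inequality (3.2) passes to the limit, so Lemma 3.2 applies to $(\bar x,\bar y)$. It gives an $m$ such that $\eta_k\ge\gamma^m$ for all large $k$ in the subsequence. Then (3.3) yields $f(\bar z,\bar x)\ge c\gamma^m\|\bar x-\bar y\|^2>0$, contrary to (3.5). Hence $\bar y=\bar x$.

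Finally, let $y\in K(\bar x)$ and choose $v^k\in K(x^k)$ with $v^k\to y$. Applying (3.1) to $v^k$ and passing to the limit gives $f(\bar x,y)\ge0$. As $\bar x\in K(\bar x)$ by (iii), we have $\bar x\in K^*$. □

The corrected form of (B) follows at once.

**Theorem 3.2** *Let Assumption 2.1 hold and let $\{x^k\}$ be infinite. If a point $p\in K^*$ nearest to $x^0$ lies in every $H_k^1$, then $x^k\to p$. In particular, if $K^*\subset H_k^1$ for all $k$, as happens when $K^*\subset M$, then $K^*$ has a unique point nearest to $x^0$ and $\{x^k\}$ converges to it.*

*Proof* Any accumulation point $\bar x$ lies in $K^*$ by Theorem 3.1. So (3.4) gives

$$\|p-\bar x\|^2\le\|p-x^0\|^2-\|\bar x-x^0\|^2\le0.$$

Thus the bounded sequence $\{x^k\}$ has $p$ as its only accumulation point. Under the hypothesis of the second assertion, this applies to every nearest point. □

**Remark 3.1** The condition $K^*\subset M$ holds if $K(x)\equiv X$, since then $K^*=S^*$. It also holds if $f$ is strictly monotone, that is, $f(x,y)+f(y,x)<0$ for $x\ne y$. Indeed, for $x\in K^*$ and $s\in S^*\subset K(x)$, both $f(x,s)$ and $f(s,x)$ are nonnegative, so $x=s$. In these cases (B) is true as printed.

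**Remark 3.2** Theorems 3.1 and 3.2 use only (i), (iii), $M\ne\emptyset$, and lower semicontinuity of $K$ with closed convex values. Avoiding subgradients also removes a difficulty, since Assumption 2.1 does not guarantee that they exist. For instance, if $K(x)\equiv X=[0,1]$ and $f(x,y)=\sqrt x-\sqrt y$, then $f(x,\cdot)$ has no subgradient at $0$.

## 4 Counterexamples

The proof of [1, Lemma 3.1] infers $f(z^k,x^*)\le0$ for every $x^*\in K^*$ from pseudomonotonicity. This needs $f(x^*,z^k)\ge0$, but (1.1) gives that inequality only when $z^k\in K(x^*)$. The following examples show that the gap cannot be filled.

In both examples $X$ is the whole space, $c,\gamma\in(0,1)$ are arbitrary, and $f(x,y)=\langle F(x),y-x\rangle$ with $F$ continuous. Thus (i) holds and

$$y^k=P_{K(x^k)}\big(x^k-F(x^k)\big).$$

Moreover, $\eta_k=1$ and $z^k=y^k$ whenever $f(y^k,x^k)\ge\|x^k-y^k\|^2$. The sets $K(x)$ are compact and convex, contain $x$, and vary continuously in the Hausdorff metric, so (ii) and (iii) hold. We identify $\mathbb R^2$ with $\mathbb C$, with $\langle a,b\rangle=\operatorname{Re}(a\bar b)$.

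**Example 4.1** (The limit need not be the nearest solution) On $X=\mathbb C$, let

$$F(x)=-ix,\qquad K(x)=\{y\mid \operatorname{dist}(y,[0,x])\le(\operatorname{Im}x)^2\},\qquad x^0=\frac{1+i}2,$$

where $[0,x]$ is the segment from $0$ to $x$. The bifunction is monotone, since $f(x,y)+f(y,x)=0$. Also $S=S^*=\{0\}$, so Assumption 2.1 holds.

If $x$ is real, then $f(x,\cdot)$ vanishes on $K(x)=[0,x]$. If $x$ is not real, it is interior to $K(x)$ and $F(x)\ne0$. Hence $K^*=\mathbb R$, and the solution nearest to $x^0$ is $1/2$.

We show by induction that

$$x^k=x^0e^{i\theta_k}\cos\theta_k,\qquad 0=\theta_0<\theta_1<\dots<\pi/2.$$

Suppose $x^k$ has this form. Then $\operatorname{Im}x^k>0$, and $\lambda=(\operatorname{Im}x^k)^2/|x^k|$ satisfies $0<\lambda\le|x^k|<\cos\theta_k$. The point of $[0,x^k]$ nearest to $(1+i)x^k$ is $x^k$, so $y^k=(1+i\lambda)x^k\ne x^k$. Since $f(y^k,x^k)=\lambda|x^k|^2\ge|x^k-y^k|^2$, we get $z^k=y^k$ and

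$$H_k^1=\{u\mid\langle iy^k,u\rangle\ge0\}.$$

Put $\theta_{k+1}=\theta_k+\arctan\lambda$. This is less than $\pi/2$, because $\arctan\lambda<\cos\theta_k\le\pi/2-\theta_k$. The projection of $x^0$ onto $H_k^1$ is $q=x^0e^{i\theta_{k+1}}\cos\theta_{k+1}$. It belongs to $H_k^2$, since

$$\langle q-x^k,x^0-x^k\rangle=-|x^0|^2\cos\theta_{k+1}\,\sin\theta_k\,\sin(\theta_{k+1}-\theta_k)\le0.$$

Thus $x^{k+1}=q$, which completes the induction.

The sequence is therefore infinite, and it converges to $x^0e^{i\theta}\cos\theta$ for some $\theta\in[0,\pi/2]$. By Theorem 3.1 the limit is real, which forces $\theta=\pi/2$. So $x^k\to0$, whereas $P_{K^*}(x^0)=1/2$.

**Example 4.2** (There need not be a limit) On $X=\mathbb C\times\mathbb R$, write $x=(w,h)$ and $a_+=\max\{a,0\}$. Put $x^0=(0,0)$, $s=(0,3)$, $\lambda(h)=(\min\{h,\tfrac32-h\})_+$, and

$$F(w,h)=-(1-h)_+\,(2,|w|)-(i\lambda(h)w,\,0),\qquad K(x)=\{y\mid\|y-x\|\le\|x-s\|\}.$$

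Since $K(s)=\{s\}$ and $F(s)=0$, we have $S=S^*=\{s\}$. Moreover,

$$f(x,s)=(1-h)_+\big(2\operatorname{Re}w-(3-h)|w|\big)\le0,$$

so Assumption 2.1 holds.

In the first iteration, $y^0=(2,0)$, $F(y^0)=-(2,2)$ and $f(y^0,x^0)=4=\|x^0-y^0\|^2$. Thus $H_0^1=\{\operatorname{Re}w+h\ge2\}$ and $x^1=(1,1)$.

We claim that for $k\ge1$ the iterate $x^k=(w_k,h_k)$ satisfies

$$1\le h_k<\tfrac32,\qquad\|x^k\|^2=2h_k. \tag{4.1}$$

Assume (4.1), and put $\lambda_k=\frac32-h_k\in(0,\frac12]$. Then $|w_k|^2=h_k(2-h_k)\in[\frac34,1]$. Since $\|F(x^k)\|\le\frac12<\|x^k-s\|$, we have $y^k=((1+i\lambda_k)w_k,h_k)\ne x^k$. Also $f(y^k,x^k)=\|x^k-y^k\|^2$, so $z^k=y^k$ and

$$H_k^1=\{(w,h)\mid\langle i(1+i\lambda_k)w_k,\,w\rangle\ge0\}.$$

This halfspace has the origin on its boundary, and the projection of $x^k$ onto it is

$$q=\Big(\frac{1+i\lambda_k}{1+\lambda_k^2}\,w_k,\ h_k\Big).$$

Every $u\in H_k^1\cap H_k^2$ satisfies $\|x^k\|^2\le\langle x^k,u\rangle\le\langle q,u\rangle\le\|q\|\,\|u\|$. Equality holds throughout at the point $u=\tau q$ of this intersection, where

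$$\tau=\frac{\|x^k\|^2}{\|q\|^2}=\frac{2(1+\lambda_k^2)}{2+\lambda_k^2h_k}.$$

Hence $x^{k+1}=\tau q$. It follows that $\|x^{k+1}\|^2=\tau\|x^k\|^2=2h_{k+1}$ and

$$0<h_{k+1}-h_k=\frac{\lambda_k^2h_k(2-h_k)}{2+\lambda_k^2h_k}\le\frac{\lambda_k^2}2<\lambda_k.$$

This proves (4.1) for $k+1$, and gives $\lambda_{k+1}\ge\lambda_k-\lambda_k^2/2$.

Starting from $\lambda_1=\frac12$, induction yields $\lambda_k\ge1/(k+1)$. At step $k$ the argument of $w_k$ increases by $\arctan\lambda_k\in(0,\pi/4)$, and these increments have infinite sum. So $w_k$ winds around the origin infinitely often while $|w_k|^2\ge\frac34$. The sequence $\{x^k\}$ does not converge.

## 5 Conclusions

Under the original assumptions, the accumulation-point theorem of [1] follows from three elementary lemmas and one passage to the limit. Those assumptions imply neither convergence of the whole sequence nor that a limit is the solution nearest to $x^0$. Both conclusions hold when a nearest solution lies in every cut, and in particular under the inclusion $K^*\subset H_k^1$ on which the argument in [1] relies.
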